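\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,times,cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ro}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rgnep}{RGNEP}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimal refinements for Rosen's generalized Nash game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduction of Rosen's game to a classical two-player game loses equilibria. We ask whether the ones it keeps have an intrinsic meaning. To this end we study refinements of the generalized Nash equilibrium that are non-empty, consistent, closed with respect to the shared constraint, and independent of the players' coordinates. For convex costs we find all minimal refinements that ignore additive constants, and all minimal anonymous ones. Among those with both properties there is a least one, and it is the one given by the two-player reduction. For semi strictly quasi-convex costs we show that no such refinement exists.
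\end{abstract}

\section{Introduction}

In the generalized Nash game of Rosen \cite{Rosen} (RGNEP for short), finitely many players minimize their costs while the strategy profile must remain in a common convex set. Such a game often has a continuum of equilibria, because each player can block the moves of the others. Rosen singled out the \emph{normalized} equilibria, which are defined through a weighted sum of the costs. Those with equal weights, also known as variational equilibria, have become the usual selection; see \cite{FFP,KS}, and see \cite{HNB} for a recent study of selections based on fairness.

Calder\'on and Cotrina \cite{CC} reduced the RGNEP to a classical game with two players, whose solutions are the normalized equilibria with equal weights. They pointed out two limitations \cite[Remark 3.9]{CC}: some equilibria are lost, and the sum of the costs is not suited to quasi-convex functions. For these functions, Aussel and Dutta \cite{AD} and Bueno \emph{et al.} \cite{BCC} work with unit normals to the level sets, so that the equilibria obtained depend on the coordinates. Both the sum and the unit normals look like accidents of a method of proof. We will show that neither the sum, in the convex case, nor the dependence on coordinates, in the quasi-convex case, can be avoided.

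Our approach comes from the axiomatic theory of equilibrium. Peleg and Tijs \cite{PT} called a solution concept \emph{consistent} if a selected profile remains selected when some players are frozen at their strategies. Norde \emph{et al.} \cite{NPRV} proved that the Nash equilibrium has no proper refinement that is non-empty and consistent, and Peleg and Sudh\"olter \cite{PS} proved the same for the abstract economies of Arrow and Debreu. More recent axiomatizations, such as \cite{BB,Crescenzi}, also single out the whole equilibrium set, in games without a shared constraint. Rosen's class behaves differently, since it has many proper consistent refinements. We will determine the minimal ones under continuity and invariance requirements which the Nash equilibrium meets in classical games (Theorems \ref{T-constant} and \ref{T-anon}, Corollary \ref{C-minimal}). In particular, the reduction in \cite{CC} keeps exactly those equilibria that no refinement meeting all our requirements can discard (Corollary \ref{C-least}). We know of no earlier axiomatic characterization of normalized equilibria.

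A second antecedent belongs to bargaining theory. Lensberg \cite{Lensberg} showed that single-valued, Pareto optimal, continuous and consistent bargaining solutions maximize an additively separable function. In our setting each cost depends on the rivals' strategies, solutions are set-valued, and in general they optimize nothing. We will assume no form of collective rationality: neither efficiency, nor independence of irrelevant alternatives, nor additivity.

Section \ref{prelim} fixes the notation and collects some facts on normalized equilibria. Section \ref{refinements} introduces the axioms and shows that they always allow us to pass to a refinement that survives a shrinking of the constraint. Section \ref{convex} contains the characterizations in the convex case, and Section \ref{quasi} the impossibility result in the quasi-convex case.

\section{Notation and preliminary results}\label{prelim}

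The potential players are the elements of $\N=\{1,2,\dots\}$. A \emph{game} is a triple $G=(N,X,\theta)$, where $N\subset\N$ is finite and non-empty, player $\nu\in N$ controls a variable $x^\nu$ in a Euclidean space $E_\nu=\R^{n_\nu}$, the set $X\subset E=\prod_{\nu\in N}E_\nu$ is non-empty, compact and convex, and each cost $\theta_\nu:E\to\R$ is continuous. The strategy set $K_\nu$ is the projection of $X$ onto $E_\nu$, and $K=\prod_\nu K_\nu$. A point $x\in X$ is an \emph{equilibrium}, written $x\in\Rgnep(G)$, if
\[
\theta_\nu(x)\le\theta_\nu(y^\nu,x^{-\nu})\quad\mbox{whenever }\nu\in N\mbox{ and }(y^\nu,x^{-\nu})\in X .
\]

A function $f$ is \emph{quasi-convex} if its lower level sets are convex. It is \emph{semi strictly quasi-convex} if, in addition, $f(a)<f(b)$ implies $f<f(b)$ on the open segment between $a$ and $b$. A game is called convex, semi strictly quasi-convex or quasi-convex when every $\theta_\nu(\cdot,x^{-\nu})$ has the corresponding property. The \emph{linear game} on $X\subset\R^N$ is the one with scalar strategies and $\theta_\nu(x)=x^\nu$.

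We write $\overline B$ for the closed Euclidean unit ball and $\Delta_N$ for the unit simplex of $\R^N$. Convergence of compact sets refers to the Hausdorff distance $d_H$. The following constructions will be used.
\begin{itemize}
\item For a non-empty compact convex set $Y\subset E$, we put $G[Y]=(N,Y,\theta)$.
\item For $x\in X$ and $\emptyset\ne S\subset N$, the \emph{reduced game} $G^{S,x}$ has players $S$, constraint $\{y^S:(y^S,x^{-S})\in X\}$ and costs $\theta_\nu(\cdot,x^{-S})$.
\item In the \emph{product} of finitely many games with the same players, each player chooses one strategy in every factor and pays the sum of the resulting costs. The constraint is the product of the constraints.
\item An \emph{isomorphism} from $(N,X,\theta)$ to $(N,X',\theta')$ is a family $A=(A_\nu)$ of affine maps $A_\nu:E_\nu\to E'_\nu$ such that $A_\nu$ is injective on $K_\nu$, $A(X)=X'$, and $\theta'_\nu\circ A=\theta_\nu$ on $K$ for all $\nu$. It merely renames the strategies of each player.
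\end{itemize}

Given $w\in\R^N_+\setminus\{0\}$, we define
\[
\Ro_w(G):=\Big\{x\in X:~\sum_{\nu\in N}w_\nu\theta_\nu(x)\le\sum_{\nu\in N}w_\nu\theta_\nu(y^\nu,x^{-\nu})\mbox{ for all }y\in X\Big\}.
\]
A vector indexed by a set larger than $N$ is tacitly restricted to $N$. We write $w>0$ if all weights are positive. In this case the points of $\Ro_w(G)$ are the \emph{normalized equilibria} with weights $w$.

\begin{theorem}[Rosen \cite{Rosen}]\label{T-Rosen}
If $G$ is convex and $w>0$, then $\emptyset\ne\Ro_w(G)\subset\Rgnep(G)$.
\end{theorem}

The next statement is contained in the proof of Proposition 3.7 in \cite{CC}. Here $\one=(1,1,\dots)$.

\begin{proposition}[Calder\'on and Cotrina]\label{P-CC}
Consider the classical game in which two players choose $x\in X$ and $y\in X$ and pay, respectively,
\begin{equation}\label{two}
f_1(x,y)=\|x-y\|\quad\mbox{and}\quad f_2(x,y)=\sum_{\nu\in N}\theta_\nu(y^\nu,x^{-\nu}).
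\end{equation}
Its Nash equilibria are the pairs $(x,x)$ with $x\in\Ro_\one(G)$.
\end{proposition}

We record some elementary properties.

\begin{proposition}\label{P-basic}
The following hold.
\begin{enumerate}
\item If $w>0$ and $x\in\Ro_w(G)$, then $x^S\in\Ro_w(G^{S,x})$.
\item If $x_k\in\Ro_{w_k}(G[X_k])$, $X_k\to X$, $w_k\to w\neq0$ and $x_k\to x$, then $x\in\Ro_w(G[X])$.
\item An isomorphism from $G$ to $G'$ maps $\Ro_w(G)$ into $\Ro_w(G')$.
\item $\Ro_w(G_1\times\dots\times G_m)=\Ro_w(G_1)\times\dots\times\Ro_w(G_m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For part 1, take $y=(y^S,x^{-S})$ in the definition. For part 2, write $y\in X$ as a limit of points $y_k\in X_k$. Part 3 holds because the points $(y^\nu,x^{-\nu})$ belong to $K$. Part 4 holds because the minimization in $y$ splits over the factors.
\end{proof}

If the corners of $X$ are rounded off, every equilibrium has weights, although some of them may vanish. This is a version of the usual multiplier rule for one smooth constraint.

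\begin{proposition}\label{P-smooth}
Let $G$ be convex, $\eps>0$ and $X_\eps=X+\eps\overline B$. Every equilibrium $x$ of $G[X_\eps]$ belongs to $\Ro_w(G[X_\eps])$ for some $w\in\Delta_N$.
\end{proposition}
\begin{proof}
The functions $g_\nu(y)=\theta_\nu(y^\nu,x^{-\nu})-\theta_\nu(x)$ are convex. Suppose that all of them are negative at some $y\in X_\eps$. By continuity we may take $y$ in the interior of $X_\eps$. By convexity, every player $\nu$ gains from an arbitrarily short step from $x^\nu$ towards $y^\nu$, so none of these steps is feasible. Hence $x$ is a boundary point. If $z$ is the point of $X$ nearest to $x$, then $q=x-z$ has norm $\eps$ and is an outer normal to $X_\eps$ at $x$. Thus $\langle q,y-x\rangle<0$, and so $\langle q^\nu,y^\nu-x^\nu\rangle<0$ for some $\nu$. A short step of this player decreases the distance to $z$ and is therefore feasible, a contradiction.

Consequently, the convex set $\{(g_\nu(y))_{\nu}:y\in X_\eps\}+\R^N_+$ misses the open negative orthant. Separating the two sets, we get $w\in\Delta_N$ with $\sum_\nu w_\nu g_\nu\ge0$ on $X_\eps$.
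\end{proof}

\section{Refinements of the generalized Nash equilibrium}\label{refinements}

In this section all games belong to a fixed class, which may be that of convex, of semi strictly quasi-convex, or of quasi-convex games. A \emph{refinement} is a map $\varphi$ such that
\[
\emptyset\ne\varphi(G)\subset\Rgnep(G)
\]
for every game $G$ in the class. We write $\psi\subset\varphi$ if $\psi(G)\subset\varphi(G)$ for all $G$, and the words \emph{minimal} and \emph{least} refer to this order. A refinement is said to be \emph{admissible} if it satisfies:
\begin{itemize}
\item[$(A_1)$] \emph{Consistency.} If $x\in\varphi(G)$ and $\emptyset\neq S\subset N$, then $x^S\in\varphi(G^{S,x})$.
\item[$(A_2)$] \emph{Closedness.} If $x_k\in\varphi(G[X_k])$, $X_k\to X$ and $x_k\to x$, then $x\in\varphi(G[X])$.
\item[$(A_3)$] \emph{Independence of coordinates.} An isomorphism from $G$ to $G'$ maps $\varphi(G)$ into $\varphi(G')$.
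\end{itemize}
Two further properties will be imposed only when we say so. A refinement is:
\begin{itemize}
\item \emph{translation invariant} if $\varphi(G)$ does not change when a constant is added to a player's cost;
\item \emph{anonymous} if, when the players are renamed by an injection $N\to\N$, the profiles in $\varphi(G)$ are renamed accordingly.
\end{itemize}

Note that the costs are fixed in $(A_2)$. As long as the constraints are product sets, the Nash equilibrium has all five properties. With a shared constraint, the map $\Rgnep$ has all of them except $(A_2)$.

\begin{example}\label{Ex-veto}
Let $\mu\ne\nu$ be two players of $N$, and let $I_\eps\subset\R^N$ be the segment from $0$ to $\eps e_\nu-e_\mu$, where $e_\mu,e_\nu$ are coordinate vectors. For $\eps>0$ nobody can move alone, so $0$ is an equilibrium of the linear game on $I_\eps$. For $\eps=0$ it is not, because player $\mu$ can gain one unit. Hence a refinement satisfying $(A_2)$ rejects the origin for all small $\eps>0$. The same is true after fixed constants are added to the costs.
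\end{example}

Some equilibria must therefore be discarded. By Theorem \ref{T-Rosen} and Proposition \ref{P-basic}, every sequence $w\in\,]0,+\infty[^{\N}$ gives an admissible and translation invariant refinement $\Ro_w$ for convex games, and $\Ro_\one$ is also anonymous. This leads to our question: can an admissible refinement do without the normalized equilibria?

The axioms do not compare the selections made for two nested constraints, and our first task is to obtain such a comparison. The tool is an indifferent player. Given $G=(N,X,\theta)$, a player $\omega\notin N$ and a non-empty compact convex set $Z\subset E\times\R^d$, let $G\langle Z\rangle$ be the game with constraint $Z$ in which $\omega$ chooses $t\in\R^d$ and pays $0$, while each $\nu\in N$ pays $\theta_\nu(x)$.

\begin{lemma}\label{L-collapse}
Let $\varphi$ be admissible, let $T:\R^d\to\R^{d'}$ be any affine map, and put $Z'=\{(y,Ts):(y,s)\in Z\}$. If $(x,t)\in\varphi(G\langle Z\rangle)$, then $(x,Tt)\in\varphi(G\langle Z'\rangle)$.
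\end{lemma}
\begin{proof}
Put $Z_\eps=\{(y,(Ts,\eps s)):(y,s)\in Z\}$. For $\eps>0$ the map $s\mapsto(Ts,\eps s)$ is injective, so $(x,(Tt,\eps t))\in\varphi(G\langle Z_\eps\rangle)$ by $(A_3)$. By $(A_2)$ this also holds for $\eps=0$. Deleting the last $d$ coordinates is an isomorphism from $G\langle Z_0\rangle$ to $G\langle Z'\rangle$.
\end{proof}

We call a refinement $\psi$ \emph{hereditary} if $x\in\psi(G)$ implies $x\in\psi(G[Y])$ for every compact convex $Y$ with $x\in Y\subset X$. The idea that consistency and continuity can produce a property of this kind is due to Lensberg \cite{Lensberg}, for single-valued bargaining solutions. Here we obtain it for a part of $\varphi$.

\begin{proposition}\label{P-hered}
Let $\varphi$ be an admissible refinement. Then
\[
\varphi^\circ(G):=\{x\in X:~x\in\varphi(G[Y])\mbox{ for every compact convex $Y$ with }x\in Y\subset X\}
\]
defines a hereditary admissible refinement contained in $\varphi$. It is translation invariant, or anonymous, whenever $\varphi$ is.
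\end{proposition}
\begin{proof}
The main point is that $\varphi^\circ(G)\ne\emptyset$. Fix $\omega\notin N$ and $k\in\N$. Let $D$ be the diameter of $X$, and put $C=[-kD,1]^k$ and $M=\max_{s\in C}\|s\|$. We add to $G$ the player $\omega$, who chooses $(t,s,r)\in E\times\R^k\times\R$ and pays $r$, under the shared constraint
\[
x\in X,\qquad t=x,\qquad s\in C,\qquad \eps\|s\|\le r\le\eps M .
\]
For $\eps>0$, every equilibrium has $s=0$ and $r=0$. We choose a point selected by $\varphi$ and let $\eps\to0$ along a sequence for which these points converge. In the limit game $r$ vanishes identically and can be deleted. Thus $(A_2)$ and $(A_3)$ give $x_k\in X$ such that
\[
(x_k,(x_k,0))\in\varphi(G\langle Z\rangle),\quad\mbox{where } Z=\{(y,(y,s)):y\in X,~s\in C\}.
\]
Now let $a_1,\dots,a_k\in E$ be arbitrary vectors of norm at most $k$. We apply Lemma \ref{L-collapse} to the map $T(t,s)=(s_i-\langle a_i,t-x_k\rangle)_{i\le k}$, which sends $(x_k,0)$ to $0$, and then freeze player $\omega$ at $0$. The reduced game has the costs of $G$, and its constraint consists of those $y\in X$ with $(\langle a_i,y-x_k\rangle)_{i\le k}\in C$. The lower bounds $-kD$ hold automatically. Hence, by $(A_1)$,
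\begin{equation}\label{cuts}
x_k\in\varphi\big(G[\{y\in X:~\langle a_i,y-x_k\rangle\le1\mbox{ for }i\le k\}]\big).
\end{equation}
We stress that $x_k$ does not depend on the vectors $a_i$.

Along a subsequence, $x_k\to\hat x$. Let $Y\subset X$ be compact and convex with $\hat x\in Y$, let $h$ be its support function, and let $(v_i)$ be a dense sequence in the unit sphere of $E$. With $a_i=v_i/\max\{h(v_i)-\langle v_i,x_k\rangle,1/k\}$, the constraint in \eqref{cuts} becomes
\[
Y_k=\big\{y\in X:~\langle v_i,y\rangle\le\max\{h(v_i),\langle v_i,x_k\rangle+1/k\}\mbox{ for }i\le k\big\}.
\]
This set contains $Y$. Since $\langle v_i,\hat x\rangle\le h(v_i)$, every cluster point of points $y_k\in Y_k$, taken along our subsequence, lies in $Y$. Therefore $Y_k\to Y$ along it, and $\hat x\in\varphi(G[Y])$ by $(A_2)$. This proves $\hat x\in\varphi^\circ(G)$.

We turn to the axioms. For $(A_1)$, let $x\in\varphi^\circ(G)$ and let $Y\ni x^S$ be a compact convex subset of the constraint of $G^{S,x}$. Then $x\in\varphi(G[Y\times\{x^{-S}\}])$, whence $x^S\in\varphi(G^{S,x}[Y])$. For $(A_2)$, let $x_k\in\varphi^\circ(G[X_k])$, $X_k\to X$, $x_k\to x$ and $x\in Y\subset X$. Put $\delta_k=d_H(X_k,X)+\|x_k-x\|$. The sets $X_k\cap(Y+\delta_k\overline B)$ contain $x_k$ and lie within distance $\delta_k$ of $Y$, so $x\in\varphi(G[Y])$. For $(A_3)$, an isomorphism $A$ from $G$ to $G'$ is also one from $G[X\cap A^{-1}(Y')]$ to $G'[Y']$, for every non-empty compact convex $Y'\subset X'$. The other assertions are immediate from the definition.
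\end{proof}

\section{The convex case}\label{convex}

All games in this section are convex. We first extract weights from an arbitrary refinement, and then describe how they can vary from one game to another.

\subsection{Accepted weights}

Throughout this subsection, $\psi$ is a hereditary admissible refinement. For $x\in X$ and $l\in\R^N$, let $G_{x,l}$ be the game obtained from $G$ by replacing $\theta_\nu$ with $\theta_\nu-\theta_\nu(x)+l_\nu$. Its cost vector at $x$ is $l$.

Let $l\in\R^N$ and $w\in\R^N_+\setminus\{0\}$. We say that the pair $(l,w)$:
\begin{itemize}
\item \emph{passes} a game $G$ with players $N$ if some $x\in\Ro_w(G)$ satisfies $x\in\psi(G_{x,l})$;
\item is \emph{accepted} for $N$ if it passes every game with players $N$.
\end{itemize}
Neither notion changes when $w$ is multiplied by a positive number.

\begin{lemma}\label{L-acc}
The following hold.
\begin{enumerate}
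\item If $x_k\in\psi(G[X_k]_{x_k,l_k})$, $X_k\to X$, $x_k\to x$ and $l_k\to l$, then $x\in\psi(G[X]_{x,l})$.
\item The pairs that pass a given game, and hence also the accepted pairs, form a closed subset of $\R^N\times(\R^N_+\setminus\{0\})$.
\item If $(l,w)$ is accepted for $N$, then $w>0$, and $(l,w)$ is accepted for every non-empty $S\subset N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each player $\nu$ an additional scalar variable $r^\nu$ and the cost $\theta_\nu(y)+r^\nu$. With the constraint $X_k\times\{l_k-\theta(x_k)\}$, this game is isomorphic to $G[X_k]_{x_k,l_k}$ in both directions, and likewise in the limit. Only the constraint now depends on $k$, so part 1 follows from $(A_2)$ and $(A_3)$. Part 2 follows from part 1, Proposition \ref{P-basic}(2) and the compactness of $X$.

For part 3, suppose that $w_\mu=0<w_\nu$. For the linear game on the segment $I_\eps$ of Example \ref{Ex-veto}, the set $\Ro_w$ is $\{0\}$. So $\psi$ selects the origin, for the costs $x^i+l_i$, for every $\eps>0$. This contradicts that example, and hence $w>0$. Finally, a game with players $S$ becomes a game with players $N$ if the others are given a single strategy and zero cost. The pair passes the larger game, and by $(A_1)$ it passes the smaller one.
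\end{proof}

Acceptance requires one pair to work in all games at once. The next result produces such pairs, by letting the same players take part in many games simultaneously.

\begin{proposition}\label{P-exist}
For every game $U=(N,X,\theta)$ there are $w\in\Delta_N$ and $u\in\Ro_w(U)$ such that $(\theta(u),w)$ is accepted for $N$.
\end{proposition}
\begin{proof}
For each game $G$ with players $N$, the set
\[
F_G=\{(u,w)\in X\times\Delta_N:~u\in\Ro_w(U)\mbox{ and }(\theta(u),w)\mbox{ passes }G\}
\]
is compact, by Proposition \ref{P-basic}(2) and Lemma \ref{L-acc}(2). It is thus enough to show that $F_{G_1}\cap\dots\cap F_{G_m}\ne\emptyset$ for any $G_1,\dots,G_m$.

Let $P=(N,Z,\pi)$ be the product $U\times G_1\times\dots\times G_m$. For a profile $z=(u,x_1,\dots,x_m)$, feasible or not, put $\ell(z)=\theta(u)$. Let $Z_\eps=Z+\eps\overline B$. We add a player $\omega$ with variable $t$ and consider the convex game with constraint $(z,t)\in Z_\eps\times Z_\eps$ and costs
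\[
\|t-z\|\ \mbox{ for }\omega,\qquad \pi_\nu(z)-\pi_\nu(t)+\ell_\nu(t)\ \mbox{ for }\nu\in N.
\]
As in \eqref{two}, the new player imitates the others, so a point selected by $\psi$ has the form $(z_\eps,z_\eps)$. By $(A_1)$,
\[
z_\eps\in\psi\big(P[Z_\eps]_{z_\eps,\ell(z_\eps)}\big).
\]
In particular $z_\eps$ is an equilibrium of $P[Z_\eps]$, and Proposition \ref{P-smooth} gives $w_\eps\in\Delta_N$ with $z_\eps\in\Ro_{w_\eps}(P[Z_\eps])$. Let $(z,w)$ be a cluster point as $\eps\to0$, and write $z=(u,x_1,\dots,x_m)$. Proposition \ref{P-basic}(2) and Lemma \ref{L-acc}(1) yield
\[
z\in\Ro_w(P)\quad\mbox{and}\quad z\in\psi(P_{z,\theta(u)}).
\]
The first relation gives $u\in\Ro_w(U)$ and $x_j\in\Ro_w(G_j)$ for all $j$. In the second one, heredity allows us to shrink $Z$ by fixing all components of $z$ other than $x_j$. The projection onto the remaining component is then an isomorphism to $(G_j)_{x_j,\theta(u)}$, so $\psi$ selects $x_j$ in this game. Hence $(u,w)\in F_{G_j}$ for every $j$.
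\end{proof}

We now pass from one normalized equilibrium to all of them. Following the method of \cite{PPT,NPRV,PS}, we embed the game in a larger one where only the desired point is available.

\begin{proposition}\label{P-all}
Let $\omega\notin N$ and let $(l,w)$ be accepted for $N\cup\{\omega\}$. Then $\hat x\in\psi(G_{\hat x,l})$ for every game $G=(N,X,\theta)$ and every $\hat x\in\Ro_w(G)$.
\end{proposition}
\begin{proof}
Let $H$ be the convex game with constraint $(x,t)\in X\times X$ in which $\omega$ chooses $t$ and pays $\|t-x\|$, while $\nu\in N$ pays
\[
\theta_\nu\big(x^\nu,\,x^{-\nu}+\hat x^{-\nu}-t^{-\nu}\big)+\|t-\hat x\|\,\|x^\nu-\hat x^\nu\|.
\]
Let $(x,t)\in\Ro_w(H)$. Since $w>0$, this point is an equilibrium, and so $t=x$. We test it against $(\hat x,t)$, and then use that $\hat x\in\Ro_w(G)$:
\begin{align*}
\sum_{\nu\in N}w_\nu\theta_\nu(x^\nu,\hat x^{-\nu})+\|x-\hat x\|\sum_{\nu\in N}w_\nu\|x^\nu-\hat x^\nu\|
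&\le\sum_{\nu\in N}w_\nu\theta_\nu(\hat x)\\
&\le\sum_{\nu\in N}w_\nu\theta_\nu(x^\nu,\hat x^{-\nu}).
\end{align*}
This forces $x=\hat x$. As $(l,w)$ passes $H$, we conclude that $(\hat x,\hat x)\in\psi(H_{(\hat x,\hat x),l})$. Freezing $\omega$ at $\hat x$ gives exactly the game $G_{\hat x,l}$, and $(A_1)$ applies.
\end{proof}

\subsection{Constant weights}

We can now answer our question for translation invariant refinements.

\begin{theorem}\label{T-constant}
Let $\varphi$ be an admissible and translation invariant refinement for convex games. Then there is a sequence $w\in\,]0,+\infty[^\N$ such that
\[
\Ro_w(G)\subset\varphi(G)\quad\mbox{for every convex game }G.
\]
The minimal admissible and translation invariant refinements are precisely the maps $\Ro_w$, and each of them determines $w$ up to a positive factor.
\end{theorem}
\begin{proof}
We apply the previous subsection to $\psi=\varphi^\circ$. By translation invariance, the acceptance of $(l,w)$ does not depend on $l$. The accepted weights in $\Delta_{\{1,\dots,p\}}$ form a non-empty compact set of positive vectors, by Proposition \ref{P-exist} and Lemma \ref{L-acc}. After rescaling, the set $W_p$ of weights accepted for $\{1,\dots,p\}$ with $w_1=1$ is also non-empty and compact. Restriction maps $W_q$ into $W_p$ for $q\ge p$. A diagonal argument therefore gives a sequence $w$ whose restriction to $\{1,\dots,p\}$ lies in $W_p$ for all $p$. This sequence is accepted for every finite set of players. By Proposition \ref{P-all}, we get $\Ro_w\subset\psi\subset\varphi$.

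For the linear game on the unit ball of $\R^N$, the set $\Ro_w$ consists of the single point $-w/\|w\|$, with $w$ restricted to $N$. So $\Ro_{w'}\subset\Ro_w$ holds only if $w'$ and $w$ are proportional, in which case the two maps coincide. Together with the first assertion, this proves the second.
\end{proof}

\subsection{Weights that depend on the costs}

Without translation invariance, the weight of a player may depend on the cost that this player bears. We will see that, for minimal anonymous refinements, nothing else can happen. The dependence need not be a function, however, and the right condition on it is topological. We call $\Gamma\subset\R^2$ a \emph{barrier} if:
\begin{enumerate}
\item $\Gamma\cap([-a,a]\times\R)$ is compact for every $a\geq0$, and
\item for all large $R$, the points $(0,R)$ and $(0,-R)$ lie in different components of $\R^2\setminus\Gamma$.
\end{enumerate}
The graph of a continuous function on $\R$ is a barrier, and so is a suitable S-shaped curve. Given a barrier $\Gamma$, we define
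\[
\Ro_\Gamma(G):=\{x:~x\in\Ro_w(G)\mbox{ for some $w>0$ with }(\theta_\nu(x),\log w_\nu)\in\Gamma\mbox{ for all }\nu\in N\}.
\]

\begin{example}
Let $h:\R\to\R$ be convex and continuously differentiable with $h'>0$, and let $\Gamma$ be the graph of $\log h'$. In a linear game, $\Ro_\Gamma$ selects the minimizers of $\sum_\nu h(x^\nu)$ over $X$. These are rules of the type found in \cite{Lensberg}. A horizontal line gives $\Ro_\Gamma=\Ro_\one$.
\end{example}

\begin{proposition}\label{P-barrier}
For every barrier $\Gamma$, the map $\Ro_\Gamma$ is an anonymous admissible refinement.
\end{proposition}
\begin{proof}
Clearly $\Ro_\Gamma$ is anonymous and selects only equilibria. The axioms follow from Proposition \ref{P-basic}, where for $(A_2)$ the first condition on $\Gamma$ provides a convergent subsequence of weights. It remains to prove that $\Ro_\Gamma(G)\neq\emptyset$.

Let $V$ be the component of $\R^2\setminus\Gamma$ that contains $(0,R)$ for large $R$. Put $F=\dist(\cdot,\Gamma)$ on $V$ and $F=-\dist(\cdot,\Gamma)$ elsewhere. Since $\partial V\subset\Gamma$, this function is continuous, and its zero set is $\Gamma$. Choose $a$ with $|\theta_\nu|\le a$ on $X$ for all $\nu$. For large $R$ we have $F>0$ on $[-a,a]\times\{R\}$ and $F<0$ on $[-a,a]\times\{-R\}$. To $(x,\lambda)\in X\times[-R,R]^N$ we associate all pairs $(x',\lambda')$ such that $x'$ minimizes $y\mapsto\sum_\nu e^{\lambda_\nu}\theta_\nu(y^\nu,x^{-\nu})$ over $X$, and $\lambda'_\nu$ is the projection of $\lambda_\nu-F(\theta_\nu(x),\lambda_\nu)$ onto $[-R,R]$. Kakutani's theorem gives a fixed point $(x,\lambda)$. There, $F(\theta_\nu(x),\lambda_\nu)>0$ would force $\lambda_\nu=-R$, and $F(\theta_\nu(x),\lambda_\nu)<0$ would force $\lambda_\nu=R$. Both contradict the choice of $R$, so $x\in\Ro_\Gamma(G)$.
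\end{proof}

\begin{theorem}\label{T-anon}
Every anonymous admissible refinement $\varphi$ for convex games contains $\Ro_\Gamma$ for some barrier $\Gamma$.
\end{theorem}
\begin{proof}
Let $\psi=\varphi^\circ$. By anonymity, the acceptance of a pair $(l,w)$ with $w>0$ depends only on the unordered list of points $(l_\nu,\log w_\nu)\in\R^2$, so we may speak of accepted lists. By Lemma \ref{L-acc}, sublists and limits of accepted lists are accepted. By the same lemma, the accepted pairs for two players with $l\in[-a,a]^2$ and $w$ in the simplex form a compact set on which $w>0$. Hence there is a number $c(a)$ such that any two points $(l,\lambda)$, $(l',\lambda')$ of an accepted list satisfy
\begin{equation}\label{bound}
|l|,|l'|\le a\quad\Longrightarrow\quad|\lambda-\lambda'|\le c(a).
\end{equation}

Fix an integer $R>c(0)$. Let $\gamma_1,\gamma_2,\dots$ enumerate the polygonal paths with rational vertices from $(0,R)$ to $(0,-R)$, each path occurring infinitely often. Write $\gamma_j=(l_j,\lambda_j):[0,1]\to\R^2$, and extend $l_j$ and $\lambda_j$ continuously to $\R$. For $m\in\N$, consider the following game $U_m$. Player $j\le m$ chooses $s_j\in\R$, player $m+1$ chooses $t\in\R^m$, the constraint is $s=t\in[0,1]^m$, and
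\[
\theta_j(s,t)=l_j(t_j)+e^{-\lambda_j(t_j)}(s_j-t_j),\qquad\theta_{m+1}(s,t)=\sum_{j\le m}(s_j-t_j).
\]
Each cost is affine in its player's variable. Proposition \ref{P-exist} gives weights $w$, which we rescale so that $w_{m+1}=1$, and a point $(t,t)\in\Ro_w(U_m)$ such that the list
\[
(0,0),\ (l_1(t_1),\log w_1),\ \dots,\ (l_m(t_m),\log w_m)
\]
is accepted. By the definition of $\Ro_w$, the number $t_j$ minimizes $y\mapsto(w_je^{-\lambda_j(t_j)}-1)\,y$ over $[0,1]$. If $t_j=0$, then $\log w_j\ge R$, and if $t_j=1$, then $\log w_j\le-R$. In both cases $l_j(t_j)=0$, which contradicts \eqref{bound}. So $0<t_j<1$ and $\log w_j=\lambda_j(t_j)$. We have found an accepted list formed by $(0,0)$ and one point on each of the paths $\gamma_1,\dots,\gamma_m$.

The paths are compact. A diagonal argument thus gives points $p_j$ on $\gamma_j$ such that $(0,0),p_1,\dots,p_m$ is accepted for every $m$. Let $\Gamma$ be the set of cluster points of the sequence $(p_j)$; it is closed. If $q_1,\dots,q_r\in\Gamma$, with repetitions allowed, we can approximate these points by terms $p_j$ with distinct indices. Therefore
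\begin{equation}\label{lists}
\mbox{the list }(0,0),q_1,\dots,q_r\mbox{ is accepted.}
\end{equation}
By \eqref{bound} and \eqref{lists}, the set $\Gamma$ satisfies the first condition for a barrier, and it contains no point $(0,\lambda)$ with $|\lambda|\ge R$. It meets every $\gamma_j$, because each path carries infinitely many terms of the sequence. If $(0,R)$ and $(0,-R)$ were in the same component of the open set $\R^2\setminus\Gamma$, some $\gamma_j$ would join them there. Hence $\Gamma$ is a barrier.

Finally, let $x\in\Ro_\Gamma(G)$ for some game $G=(N,X,\theta)$, with weights $w$. We assign the point $(\theta_\nu(x),\log w_\nu)$ to each $\nu\in N$, and $(0,0)$ to a player $\omega\notin N$. This list is accepted by \eqref{lists}. Proposition \ref{P-all} gives $x\in\psi(G_{x,\theta(x)})=\psi(G)\subset\varphi(G)$.
\end{proof}

\begin{corollary}\label{C-minimal}
The minimal anonymous admissible refinements for convex games are precisely the maps $\Ro_\Gamma$, where $\Gamma$ is a barrier that contains no smaller barrier. The refinement determines $\Gamma$ up to a vertical translation.
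\end{corollary}
\begin{proof}
We claim that $\Ro_\Gamma\subset\Ro_{\Gamma'}$ if and only if $\Gamma+(0,c)\subset\Gamma'$ for some $c\in\R$. Sufficiency is clear. For necessity, take finitely many points $(l_\nu,\log w_\nu)$ of $\Gamma$, and consider the linear game on the ball with center $l+w$ and radius $\|w\|$. The point $l$ is normalized for the positive multiples of $w$ and for no other weights. It is selected by $\Ro_\Gamma$, hence by $\Ro_{\Gamma'}$, so one vertical translation moves all the chosen points into $\Gamma'$. Thus the compact sets $\{c:q+(0,c)\in\Gamma'\}$, $q\in\Gamma$, have the finite intersection property, and the claim follows.

A barrier meets the vertical axis in a non-empty compact set, so $\Gamma+(0,c)\subset\Gamma$ implies $c=0$. Hence $\Ro_\Gamma$ determines $\Gamma$ up to a vertical translation, and a strictly smaller barrier gives a strictly smaller refinement. The result now follows from the claim, Proposition \ref{P-barrier} and Theorem \ref{T-anon}.
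\end{proof}

With both additional properties we recover the reduction of Calder\'on and Cotrina.

\begin{corollary}\label{C-least}
Let $G$ be a convex game and $x\in X$. The following are equivalent:
\begin{enumerate}
\item $x$ is selected by every admissible, anonymous and translation invariant refinement for convex games;
\item $(x,x)$ is a Nash equilibrium of the two-player game \eqref{two}.
\end{enumerate}
In other words, $\Ro_\one$ is the least refinement with these properties.
\end{corollary}
\begin{proof}
By Proposition \ref{P-CC}, the second statement means that $x\in\Ro_\one(G)$. Since $\Ro_\one$ has all the listed properties, the first statement implies the second. Conversely, let $x\in\Ro_\one(G)$ and let $\varphi$ have these properties. Take $\Gamma$ from Theorem \ref{T-anon} and a point $(0,\lambda)\in\Gamma$. With the weights $e^\lambda\one$ we get $x\in\Ro_\Gamma(G_{x,0})\subset\varphi(G_{x,0})=\varphi(G)$.
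\end{proof}

\begin{remark}\label{R-indep}
None of the four hypotheses of Theorem \ref{T-constant} can be omitted. Each refinement below satisfies three of them and contains no $\Ro_w$. We write $w^{(k)}=(\nu^k)_{\nu\in\N}$.
\begin{enumerate}
\item Without $(A_1)$, take $\varphi(G)=\Ro_{w^{(|N|)}}(G)$. If $\Ro_w\subset\varphi$, the linear games on the unit balls of $\R^2$ and $\R^3$ would give both $w_2/w_1=4$ and $w_2/w_1=8$.

\item Without $(A_2)$, take $\varphi(G)=\bigcup_{k\ge\dim K}\Ro_{w^{(k)}}(G)$. It is consistent because $\dim K$ does not increase in a reduced game. Consider the products of the linear game on the unit disc with games that have zero costs on cubes of growing dimension. They show that $\Ro_w\subset\varphi$ would give $w_2/w_1=2^k$ for arbitrarily large $k$.

\item Without $(A_3)$, take the solution set of the variational inequality of Bueno \emph{et al.} The $\nu$th factor of their operator at $x$ is the convex hull of the unit normals at $x^\nu$ to the strict lower level set of $\theta_\nu(\cdot,x^{-\nu})$. By \cite[Propositions 3.2--3.4]{BCC}, the operator has closed graph and its solutions form a refinement, even for quasi-convex games. The product form gives $(A_1)$. The operator is bounded and does not depend on $X$, which gives $(A_2)$. It does not change under increasing affine transformations of the costs. So if this refinement contained one $\Ro_w$, it would contain all of them, and it would select the origin in Example \ref{Ex-veto} for every $\eps>0$.

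\item Without translation invariance, take $\Ro_\Gamma$ with $\Gamma$ the diagonal of $\R^2$. For the linear game on a disc, the only point $x$ of $\Ro_w$ is selected only if $x^1-x^2=\log(w_1/w_2)$. This fails for a suitable center.
\end{enumerate}
\end{remark}

\section{The quasi-convex case}\label{quasi}

Rosen's existence theorem has been extended to continuously differentiable pseudo-convex costs \cite{FFP}, to semi strictly quasi-convex costs \cite{AD} and to quasi-convex costs \cite{BCC}. On the first of these classes there is still an admissible refinement, namely the set of $x\in X$ such that
\[
\sum_{\nu\in N}\langle\nabla_{x^\nu}\theta_\nu(x),y^\nu-x^\nu\rangle\ge0\quad\mbox{for all }y\in X.
\]
Indeed, this set is non-empty and consists of equilibria \cite{FFP}. The axioms are checked as in Proposition \ref{P-basic}, since only derivatives along segments of $K$ are involved. On the other two classes, Remark \ref{R-indep}(3) provides a refinement that is consistent and closed but depends on the coordinates. Our last result says that this dependence cannot be removed, even if anonymity and translation invariance are given up.

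\begin{theorem}\label{T-impossible}
There is no admissible refinement for semi strictly quasi-convex games. Consequently, there is none for quasi-convex games.
\end{theorem}
\begin{proof}
Otherwise, Proposition \ref{P-hered} gives a hereditary admissible refinement $\psi$. For $0<\eps<1$, let $g(r)=-r$ if $r\ge0$ and $g(r)=-\eps r$ if $r\le0$. Consider three players with scalar variables, the constraint
\[
X=\{x\in[0,2]^3:~x^1=x^2\},
\]
and the costs
\[
\theta_1(x)=g(x^1-x^3),\qquad\theta_2(x)=g(x^3-x^2),\qquad\theta_3(x)=|x^3-x^1|.
\]
The first two costs are strictly monotone in their player's variable and the third one is convex, so the game is semi strictly quasi-convex. Because of the third player, a point selected by $\psi$ has the form $(t,t,t)$.

Suppose that $t\le1$. We shrink $X$ to $\{(t+s,t+s,t):0\le s\le1\}$ and freeze player 3. By heredity and $(A_1)$, the point $(t,t)$ is selected in the resulting game. On the product $[t,t+1]^2$ of its strategy sets, the costs are $t-x^1$ and $\eps(x^2-t)$. Taking these two expressions as new coordinates, we deduce from $(A_3)$ that $\psi$ selects the origin in the linear game on the segment from $0$ to $(-1,\eps)$.

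If $t>1$, we use $\{(t-s,t-s,t):0\le s\le1\}$ instead. On $[t-1,t]^2$ the costs are $\eps(t-x^1)$ and $x^2-t$. So $\psi$ selects the origin in the linear game on the segment from $0$ to $(\eps,-1)$.

One of the two cases occurs for arbitrarily small $\eps$, in contradiction with Example \ref{Ex-veto}. The second assertion follows by restriction to the smaller class.
\end{proof}

\begin{remark}
Our arguments add players and variables to a game, and they use constraints with empty interior, which arise anyway as constraints of reduced games. We make no claim for classes in which the number of players or the dimensions are bounded. We have also not determined the minimal refinements in the pseudo-convex case.
\end{remark}

\section*{Conclusions}

In classical games and abstract economies, consistency leaves no room for refining the equilibrium set. In Rosen's game it does, and closedness with respect to the shared constraint even makes a refinement necessary. For convex costs, the minimal admissible refinements that are translation invariant or anonymous consist of normalized equilibria, with weights that are constant in the first case and tied to the costs by a barrier in the second. When both properties are required, the equilibria that cannot be discarded are exactly those kept by the two-player reduction. For semi strictly quasi-convex costs equilibria still exist, but every consistent and closed way of selecting them depends on the coordinates.

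\end{document}
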